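\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\x}{\mathrm{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Tx}{\hat{\Sigma}}
\newcommand{\Kx}{\hat{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{How Much Can Acceleration Improve\\ Learning Rates in Hilbert Spaces?}}
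\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares in Hilbert spaces, Nesterov acceleration and the $\nu$-method are known to reach the error bounds of gradient descent in fewer iterations. We ask whether, on one fixed distribution, they can also learn at a faster rate. They can, and we find the exact size of the possible gain. Suppose that, on a bounded and well-specified problem with non-degenerate noise, an accelerated method stopped after $n^{\theta}$ iterations has excess risk $n^{-a}$. Then gradient descent achieves $n^{-b}$, where $b=a$ if $\theta\le 1/2$ and $b=\max\{a/(2\theta),\,2a-1\}$ otherwise. Whenever $b<a$, there is a distribution on which no monotone spectral filter does better than $n^{-b}$, even if tuned by an oracle. The gain comes from the overshoot of the accelerated filters. It cannot occur in the attainable case, and on every distribution it disappears once the predictions of gradient descent are clipped.
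\end{abstract}

\section{Introduction}

When an iterative method is stopped early, the choice of the method affects both the cost of learning and the estimator that is learned. Pagliana and Rosasco \cite{PR} studied this for accelerated least squares. After $t$ iterations on $n$ samples, their basic bound on the excess risk is $1/t+t/n$ for gradient descent, and $1/t^2+t^2/n$ for Nesterov acceleration and for the variant of heavy-ball known as the $\nu$-method. The two bounds have the same minimum. They conclude that in general one should expect from acceleration a saving in computations, and no gain in accuracy.

This conclusion compares worst-case bounds over a class of distributions. On a given distribution the two methods may behave differently, and there is a structural reason why they might. Gradient descent fits the eigendirections of the data in order and never goes past its target. Momentum does go past it. This overshoot only changes constants in the bounds of \cite{PR}, but it produces estimators that are far from the whole gradient descent path. So we ask: \emph{if an accelerated method has a certain learning rate on a fixed distribution, which rate must gradient descent have on the same distribution?}

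In this paper we answer the question for polynomial rates and polynomial stopping rules, without source, capacity or sub-Gaussian assumptions. Gradient descent matches the accelerated rate if the problem is attainable, or if the accelerated method stops within $\sqrt n$ iterations. Otherwise it can be polynomially slower. For example, there is a distribution on which order $n$ Nesterov iterations give the rate $n^{-2/3}$, while gradient descent, ridge regression and principal component regression cannot beat $n^{-1/3}$. The gain obeys a square root law: if accuracy is measured by $n$ times the excess risk, acceleration can take the square root of this quantity, and can do no more. The proofs rest on two converse results, which recover properties of an arbitrary distribution from a learning rate, and on an explicit construction.

\section{Learning with gradient methods on a fixed distribution}

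Let $\X$ be a separable Hilbert space and let $(x_i,y_i)_{i\le n}$ be i.i.d.\ samples from a distribution $\rho$ on $\X\times\R$, with marginal $\rho_\X$ and regression function $f_\rho$. Define $S:\X\to L^2_{\rho_\X}$ by $Sw=\scal{w,\cdot}$, and put $\Sigma=S^*S$ and $L=SS^*$. We use a single assumption.

\begin{assumption}\label{ass}
There are $M,v>0$ such that $\norm{x}\le1$, $|y|\le M$ and $\operatorname{Var}(y\,|\,x)\ge v$ almost surely. The function $f_\rho$ lies in the closure of the range of $S$.
\end{assumption}

The excess risk of $w\in\X$ is then $\risk(w)=\norm{Sw-f_\rho}^2_{\rho_\X}$. The problem is \emph{attainable} if $f_\rho=Sw^*$ for some $w^*\in\X$. The approximation error and the effective dimension are
\[
\A(\lambda)=\min_{w\in\X}\big\{\risk(w)+\lambda\norm{w}^2\big\},\qquad
\Nd(\lambda)=\Tr\big(\Sigma(\Sigma+\lambda)^{-1}\big).
\]
We give $\R^n$ the norm $\norm{u}_n^2=\frac1n\sum_iu_i^2$ and write $\y=(y_i)_i$, $(\x w)_i=\scal{w,x_i}$ and $\Tx=\x^*\x$.

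\begin{definition}
A sequence of estimators $\hat w^{(n)}$ has \emph{rate $a$ in mean} if $\E\risk(\hat w^{(n)})\le n^{-a+o(1)}$. It has \emph{rate $a$ in probability} if $\Prob(\risk(\hat w^{(n)})>n^{-a+\delta})\to0$ for every $\delta>0$. A \emph{stopping rule} is a deterministic sequence of positive integers.
\end{definition}

A rate in mean is also a rate in probability. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample size, the iteration number or the spectral variables.

\subsection{Gradient descent and momentum methods}

All iterations start from $\hat w_{-1}=\hat w_0=0$. Gradient descent with step-size $\alpha\in(0,1]$ is
\[
\hat w_{T+1}=\hat w_T-\alpha\x^*(\x\hat w_T-\y),
\]
and we denote its iterates by $\hat w^{GD}_T$. We denote by $\hat w_t^{acc}$ the iterates of either of the next two methods, with fixed parameters.

\subsubsection*{Heavy-ball}
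For $\nu\ge1/2$, the $\nu$-method is $\hat w_{t+1}=\hat w_t-\alpha_{t+1}\x^*(\x\hat w_t-\y)+\beta_{t+1}(\hat w_t-\hat w_{t-1})$, where $\beta_1=0$ and
\[
\alpha_t=\frac{4(2t+2\nu-1)(t+\nu-1)}{(t+2\nu-1)(2t+4\nu-1)},\qquad
\beta_t=\frac{(t-1)(2t-3)(2t+2\nu-1)}{(t+2\nu-1)(2t+4\nu-1)(2t+2\nu-3)} .
\]

\subsubsection*{Nesterov acceleration}
For $\alpha\in(0,1]$ and $\beta\ge1$,
\[
\hat w_{t+1}=\hat v_t-\alpha\x^*(\x\hat v_t-\y),\qquad
\hat v_t=\hat w_t+\frac{t-1}{t+\beta}(\hat w_t-\hat w_{t-1}).
\]

\section{Spectral filtering and overshoot}

Each iterate has the form $g(\Tx)\x^*\y$ for a polynomial $g$, called its filter. For any filter we write $\phi(\sigma)=\sigma g(\sigma)$ and $r=1-\phi$. Thus $\phi(\sigma)$ is the fraction of the data that is fitted along an eigendirection with eigenvalue $\sigma$.

\subsection{Monotone filters}

\begin{definition}
A filter $g:[0,1]\to\R$ is \emph{monotone} if $\phi$ is non-decreasing.
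\end{definition}

Gradient descent is monotone, also with varying step-sizes in $(0,1]$. So are ridge regression, iterated Tikhonov regularization, principal component regression, the minimum norm least squares solution, and all their linear combinations with non-negative coefficients. For gradient descent $r_T(\sigma)=(1-\alpha\sigma)^T$, so with $\lambda=1/T$ we have, on $[0,1]$,
\begin{equation}\label{basic}
|g(\sigma)|\lesssim\frac1{\sigma+\lambda},\qquad r(\sigma)^2\lesssim\frac{\lambda}{\sigma+\lambda}.
\end{equation}

\subsection{Filters of accelerated methods}

\begin{proposition}\label{filters}
Let $g_t$ be the filter of $\hat w_t^{acc}$, $t\ge1$, and let $\lambda=1/t^2$. For $\sigma\in[0,1]$, with constants depending only on the method:
\begin{itemize}
\item[(i)] $|r_t(\sigma)|\le1$, $|r_t'(\sigma)|\le2t^2$, and \eqref{basic} holds;
\item[(ii)] $g_t(\sigma)\gtrsim1/(\sigma+\lambda)$;
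\item[(iii)] $|r_{t+1}(\sigma)-r_t(\sigma)|\lesssim\min\{\sqrt\sigma,1/t\}$, and $|\sigma r_t'(\sigma)|\lesssim1$ if $\sigma\le1/2$;
\item[(iv)] there are $\eta,u_*>0$ such that $\phi_t(\sigma)\ge1+2\eta$ whenever $\sigma>0$ is small enough and $t=\lceil u_*/\sqrt\sigma\rceil$.
\end{itemize}
\end{proposition}

Part (i) is known \cite{EHN,PR}. Part (ii) will give a lower bound on the variance. Part (iv) is the overshoot: every small eigenvalue is, at some time, overfitted by a fixed proportion. In the appendix we derive all four parts from the known expressions of $r_t$ in terms of Gegenbauer polynomials \cite{EHN,Kin}.

\section{Learning rates of accelerated methods and gradient descent}

We start with a finite sample comparison, which settles the attainable case, and then treat arbitrary distributions. All proofs are in the appendix.

\subsection{Attainable case}

\begin{theorem}\label{finite}
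Under Assumption \ref{ass}, let $n\ge2$, $t\ge1$ and $T=\min\{\lceil4t^2\log n/\alpha\rceil,\lceil n/\log n\rceil\}$, where $\alpha$ is the step-size of gradient descent. Then
\[
\E\risk(\hat w_T^{GD})\le C\Big(\log^2n\;\E\risk(\hat w_t^{acc})+\A\Big(\frac{\log n}n\Big)+\frac1n\Big),
\]
where $C$ depends only on $M$, $v$ and the two methods. If the problem is attainable, then $\E\risk(\hat w_T^{GD})\le C_\rho\log^2n\;\E\risk(\hat w_t^{acc})$ with $C_\rho$ independent of $n$ and $t$.
\end{theorem}

So on attainable problems the conclusion of \cite{PR} holds for each distribution separately, up to logarithms.

\subsection{General case}

For $a\in(0,1]$ and $\theta>0$ define
\[
b(a,\theta)=\begin{cases}a,&\theta\le1/2,\\[2pt] \max\big\{\frac a{2\theta},\,2a-1\big\},&\theta>1/2.\end{cases}
\]
Rates $a>1$ are excluded by the noise unless $\Sigma=0$; see \eqref{parametric} below.

\begin{theorem}\label{transfer}
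Under Assumption \ref{ass}, suppose that $\hat w^{acc}_{t_n}$ has rate $a\in(0,1]$ in mean for a stopping rule $t_n=n^{\theta+o(1)}$, $\theta>0$.
\begin{itemize}
\item[(i)] For some stopping rule $T_n$, the iterate $\hat w^{GD}_{T_n}$ has rate $b(a,\theta)$ in probability.
\item[(ii)] Let $\Pi$ denote clipping to $[-M,M]$. For some stopping rule $T_n$,
\[
\E\norm{\Pi(S\hat w^{GD}_{T_n})-f_\rho}^2_{\rho_\X}\le n^{-a+o(1)}.
\]
\end{itemize}
In both parts one can take $T_n=O(t_n^2\log n)$.
\end{theorem}

We have $b(a,\theta)<a$ exactly when $a<1$ and $\theta>1/2$. Our main result says that in all these cases the whole gap can occur.

\begin{theorem}\label{separation}
Fix an accelerated method, $a\in(0,1)$ and $\theta>1/2$, and let $b=b(a,\theta)$. There is a distribution $\rho$, independent of $n$ and satisfying Assumption \ref{ass}, with the following properties.
\begin{itemize}
\item[(i)] For some stopping rule $t_n\asymp n^\theta$ and all $n\ge2$, $\;\E\risk(\hat w^{acc}_{t_n})\lesssim n^{-a}\log^2n$.
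\item[(ii)] For every $\delta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\delta$,
\[
\risk\big(g(\Tx)\x^*\y\big)\ge c\,n^{-b}\qquad\text{for all monotone filters $g$ simultaneously.}
\]
\item[(iii)] $f_\rho$ lies in the range of $L^r$ for every $0<r<a/(4\theta)$, and $\Nd(\lambda)\lesssim\log^2(2/\lambda)$ for $\lambda\le1$.
\end{itemize}
\end{theorem}

The lower bound allows the filter to be chosen with knowledge of both the sample and $\rho$. In particular it covers every way of stopping gradient descent. The two theorems together show that $b(a,\theta)$ is the exact exponent:

\begin{center}
\begin{tabular}{l|c}
\textbf{Acceleration has rate $a$, and} & \textbf{Rate guaranteed for gradient descent}\\ \hline
the problem is attainable & $a$\\
$\theta\le1/2$ & $a$\\
$\theta>1/2$ & $\max\{a/(2\theta),\,2a-1\}$, and no more\\
gradient descent is clipped & $a$
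\end{tabular}
\end{center}

The inequality $b\ge2a-1$ reads $n^{1-a}\ge\sqrt{n^{1-b}}$, which is the square root law of the introduction. Equality can hold for every $b\in(0,1)$: take $a=(1+b)/2$ and $\theta=a/(2b)$. The source condition then holds for all $r<b/2$. Hence a polynomial gain is compatible with every source exponent $r<1/2$, while Theorem \ref{finite} excludes it at $r=1/2$. At the other extreme, for $a=1/2$ and large $\theta$, acceleration has rate $1/2$ while the best rate of a monotone filter is as close to zero as we like.

By part (iii), the capacity condition $\Nd(\lambda)\lesssim\lambda^{-1/\gamma}$ holds for all $\gamma\ge1$. The example therefore also shows that the rate $2\gamma r/(2\gamma r+1)$ of \cite[Theorem 2]{PR} cannot hold for gradient descent for all $(r,\gamma)$. This is consistent with the proof given there, which needs $n\lambda\gtrsim1$ and so does not cover $2r+1/\gamma<1$.

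\subsection{Related work}

Comparisons of regularization methods on individual problems go back at least to Dhillon et al.\ \cite{DFKU}, for fixed design. The closest results for random design are those of Wu et al.\ \cite{Wu} and Kim et al.\ \cite{Kim}. The first paper shows, for features with independent sub-Gaussian coordinates, that gradient descent dominates ridge regression, and that it can lose polynomially to stochastic gradient descent along a sequence of problems depending on $n$. The second shows that principal component regression dominates the monotone spectral filters. Accelerated filters are outside that class. Their qualification, which governs when they are \emph{worse} than gradient descent, is treated in \cite{EHN,Kin}.

The idea that $\phi>1$ can help is known from negative ridge penalties \cite{KLS,TB}, from inflation of the minimum norm interpolator \cite{Fre}, and from negatively shifted gradient descent \cite{Zhao}. There it compensates for the shrinkage caused by a long flat tail of the spectrum. Our mechanism is different: the distribution is fixed, its effective dimension is polylogarithmic, and inflating a monotone filter does not help. We are not aware of an earlier separation of learning rates between momentum and gradient descent for least squares on a fixed distribution, or of a bound on its size.

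Several tools are borrowed. It is known that rare inputs of high leverage hurt linear predictors and that non-linear ones, such as clipped predictors, can avoid this \cite{SHS,VZ}. Lemma \ref{converse} uses a recursion of the kind found in inverse theorems of approximation theory \cite{BL}. Lemma \ref{leverage} uses the one-sample update familiar from learning curves of Gaussian processes \cite{SH}. Measuring leverage with half of the sample is an idea from \cite{CLM}.

\section{A distribution on which acceleration learns faster}\label{example}

We now describe the distribution of Theorem \ref{separation}. Put $s=a/(2\theta)$, so that $0<s\le b<a<1$. Let $\eta$ be as in Proposition \ref{filters} and $\tau=1/(1+\eta)$. Let $Q\ge4$ be a large constant, depending only on the method, to be fixed in Lemma \ref{tuning}. For $j,k\ge1$ set
\[
p_j=c_0Q^{-sj},\qquad \pi_k=c_0Q^{-sk/b},\qquad \sigma_j=c_1Q^{-j},\qquad B_k=\sqrt{p_k/\pi_k},
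\]
where $c_0$ normalizes the total mass below and $c_1=c_0(1-Q^{s-1})/4$. Note that $1\le B_k\to\infty$.

The space $\X$ is an orthogonal sum of blocks indexed by $k=2,4,6,\dots$. Block $k$ has the orthonormal basis $e_{k0},e_{kk},e_{k,k+1},\dots$ and carries the atoms
\begin{align*}
x_{kj}&=\sqrt{\sigma_j/p_j}\;e_{kj}&&\text{with probability }p_j,\quad j\ge k,\\
z_k&=\tfrac12e_{k0}+B_k\sum_{j\ge k}c_{kj}\,x_{kj}&&\text{with probability }\pi_k,
\end{align*}
where $c_{kk}=1$ and $c_{kj}=(-1)^j\tau$ for $j>k$. We have $\norm{x_{kj}}^2\le1/4$. Since $s\le b$, also
\[
\norm{z_k}^2\le\frac14+\frac{\sigma_k}{\pi_k(1-Q^{s-1})}\le\frac12 .
\]
The output is uniform on $\{0,2\}$ and independent of the input, so $f_\rho\equiv1$, $M=2$ and $v=1$.

Let $N_{kj}$ be the number of samples at $x_{kj}$ and $\bar y_{kj}$ their average output, with $\bar y_{kj}=1$ if $N_{kj}=0$. If $z_k$ is not sampled, $\Tx$ is diagonal on block $k$, with eigenvalue $\hat\sigma_{kj}=\sigma_jN_{kj}/(np_j)$ at $e_{kj}$. Any estimator $\hat w=g(\Tx)\x^*\y$ then satisfies
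\begin{equation}\label{pred}
\scal{\hat w,x_{kj}}=\phi(\hat\sigma_{kj})\bar y_{kj},\qquad
\scal{\hat w,z_k}=B_k\hat\Psi_k,\qquad
\hat\Psi_k:=\sum_{j\ge k}c_{kj}\,\phi(\hat\sigma_{kj})\bar y_{kj}.
\end{equation}

The idea is as follows. To have risk much smaller than $p_k$ on block $k$, a filter must fit $x_{kk}$ and must also make $\hat\Psi_k$ nearly vanish. Neglecting fluctuations, this requires
\[
\phi(\sigma_k)\approx1,\qquad \phi(\sigma_{k+1})-\phi(\sigma_{k+2})+\phi(\sigma_{k+3})-\dots\approx1+\eta .
\]
For a monotone filter the alternating sum is at most $\phi(\sigma_k)$, so this is impossible. The first unsampled $z_k$ has $\pi_k\approx1/n$ and costs $p_k\approx n^{-b}$. For an accelerated filter the sum passes through $1+\eta$ each time an eigenvalue of odd index is overshot, and it does so in all earlier blocks at once. The eigenvalue overshot at time $n^\theta$ belongs to atoms of mass $n^{-a}$. The overshoot costs $n^{-a}$ at these atoms, and their sampling error, passed on to $z_k$, costs $n^{-b}/n^{1-a}$. The second cost is no larger than the first exactly when $b\ge2a-1$.

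\section{Conclusion}

Acceleration can improve the learning rate on a fixed distribution, and the largest improvement is from $b(a,\theta)$ to $a$. It needs a non-attainable problem and more than $\sqrt n$ iterations. It always comes from inputs at which gradient descent predicts outside the range of the outputs, since clipping restores the principle of \cite{PR} on every distribution satisfying Assumption \ref{ass}.

The distribution of Section \ref{example} is built for the purpose, and its stopping rule uses the marginal $\rho_\X$. We do not claim that hold-out validation finds this rule. Theorem \ref{transfer} concerns stopping rules with a well-defined exponent, and the bound $2a-1$ is proved in probability only. We leave open whether it extends to irregular or data-driven rules, and whether it holds in mean.

\section{Appendix: filtering properties of accelerated methods}

\begin{proof}[Proof of Proposition \ref{filters}]
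Write $\alpha\sigma=\sin^2\omega$ with $\omega\in[0,\pi/2]$, taking $\alpha=1$ for the $\nu$-method. Let $C_k^{(\mu)}$ denote the Gegenbauer polynomials. By \cite[Section 2 and Theorem 1]{Kin},
\[
r_t(\sigma)=\cos^m\omega\;\frac{C_k^{(\mu)}(\cos\omega)}{C_k^{(\mu)}(1)},\qquad
(\mu,k,m)=\begin{cases}(2\nu,\,2t,\,0)&\text{for the $\nu$-method},\\ (\frac{\beta+1}2,\,t-1,\,t+1)&\text{for Nesterov acceleration}.\end{cases}
\]
Laplace's integral \cite[Eq.~18.10.4]{DLMF} turns this into
\begin{equation}\label{laplace}
r_t(\sigma)=\cos^m\omega\;\E\,\zeta^k,\qquad \zeta=\cos\omega+iZ\sin\omega,
\end{equation}
where $Z$ has density proportional to $(1-z^2)^{\mu-1}$ on $[-1,1]$. Since $\mu\ge1$, this density, extended by zero, has bounded variation. We have $|\zeta|\le1$, and $\zeta^{k+1}/(i(k+1)\sin\omega)$ is a primitive of $\zeta^k$ in $Z$. Integration by parts gives
\begin{equation}\label{ibp}
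|\E\,Z^j\zeta^k|\lesssim\min\Big\{1,\frac1{(k+1)\sin\omega}\Big\},\qquad j=0,1,2,\quad k\ge0 .
\end{equation}

(i) By \eqref{laplace}, $|r_t|\le1$. As $r_t$ has degree at most $t$, Markov's polynomial inequality gives $|r_t'|\le2t^2$. Hence $0\le g_t\le\min\{2t^2,2/\sigma\}$. The bound on $r_t^2$ follows from \eqref{ibp} with $j=0$.

(ii) We must show $\phi_t(\sigma)\gtrsim\min\{1,t^2\sigma\}$. If $k=0$ then $\phi_t=\alpha\sigma$, so let $k\ge1$. By (i) there is $U$ such that $\phi_t\ge1/2$ when $t^2\sigma\ge U$. If $t^2\sigma\le U$ and $\sigma\ge1/2$, only finitely many $t$ occur, and the claim follows by compactness because $|\zeta|<1$ almost surely.

Let now $t^2\sigma\le U$ and $\sigma\le1/2$. Then $k\tan\omega\asymp t\sqrt\sigma$, and we can fix $z_0\in(0,1)$ with $z_0k\tan\omega\le1$ throughout this range. For $Z\in[z_0/2,z_0]$, the argument $k\arctan(Z\tan\omega)$ of $\zeta^k$ is at most $1$ and is $\asymp t\sqrt\sigma$. On this event $1-\operatorname{Re}(\zeta^k\cos^m\omega)\gtrsim t^2\sigma$, and elsewhere the left side is non-negative. Taking expectations proves the claim.

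(iii) Passing from $t$ to $t+1$ multiplies the integrand in \eqref{laplace} by $\chi=\zeta^2$ or $\chi=\zeta\cos\omega$. In both cases $\chi-1$ is a polynomial in $Z$ of degree at most two with coefficients $O(\sin\omega)$. So \eqref{ibp} gives the first bound. Next,
\[
\frac{dr_t}{d\omega}=-m\cos^{m-1}\omega\,\sin\omega\;\E\zeta^k+k\cos^m\omega\;\E\big[\zeta^{k-1}(iZ\cos\omega-\sin\omega)\big],
\]
which is $O(1/\sin\omega)$ by \eqref{ibp}. The second bound follows from $\sigma\frac d{d\sigma}=\frac12\tan\omega\frac d{d\omega}$.

(iv) Let $t=\lceil u/\sqrt\sigma\rceil$ with $u>0$ fixed, and let $\sigma\to0$. Then $\cos^m\omega\to1$ and $k\omega\to cu$, where $c=2$ or $c=\sqrt\alpha$. By dominated convergence $r_t(\sigma)\to\E\cos(cuZ)$. By Poisson's integral, this limit is a positive multiple of the Bessel function $J_{\mu-1/2}(cu)$, which is negative for some $u=u_*$.
\end{proof}

\section{Appendix: from accelerated rates to gradient descent rates}

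\subsection{Mathematical setting}

Let $\f=(f_\rho(x_i))_i$ and $\Kx=\x\x^*$. For $\hat w=g(\Tx)\x^*\y$ with deterministic $g$, let $\bar w=g(\Tx)\x^*\f$ be its mean given the inputs. Then $\f-\x\bar w=r(\Kx)\f$, and
\begin{equation}\label{bv}
\E[\risk(\hat w)\,|\,x_1,\dots,x_n]=\risk(\bar w)+\frac1{n^2}\sum_{i=1}^n\operatorname{Var}(y_i|x_i)\,\norm{Sg(\Tx)x_i}_{\rho_\X}^2 .
\end{equation}
The last term, the variance, lies between $v$ and $M^2$ times $\frac1n\Tr(\Sigma\,\Tx g(\Tx)^2)$. This trace increases with $|g|$. Define
\[
V_n(\lambda)=\frac1n\Tr\big(\Sigma\,\Tx(\Tx+\lambda)^{-2}\big),\qquad\text{so that}\qquad
V_n(\lambda')\le\max\{1,\lambda/\lambda'\}^2\,V_n(\lambda).
\]
By \eqref{basic}, the variance of $\hat w^{GD}_T$ is $\lesssim V_n(1/T)$. By Proposition \ref{filters}(ii),
\begin{equation}\label{lower}
\E\risk(\bar w_t^{acc})+\E V_n(t^{-2})\lesssim\E\risk(\hat w_t^{acc}).
\end{equation}
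Since $V_n(t^{-2})\ge V_n(1)\ge\Tr(\Sigma\Tx)/(4n)$, this implies
\begin{equation}\label{parametric}
\E\risk(\hat w_t^{acc})\gtrsim\Tr(\Sigma^2)/n .
\end{equation}
Let $w_\lambda$ be the minimizer in $\A(\lambda)$, and put
\[
D(\lambda)=\norm{\x w_\lambda-\f}_n^2+\lambda\norm{w_\lambda}^2,\qquad\text{so that}\qquad\E D(\lambda)=\A(\lambda).
\]
We will also use that $\A(\lambda)\le M^2$, that $\A(\lambda)/\lambda$ is non-increasing, and that, by concavity, $\E\Tr(\Tx(\Tx+\lambda)^{-1})\le\Nd(\lambda)$.

\subsection{Lemmas for Theorems \ref{finite} and \ref{transfer}}

\noindent\textit{\large Deterministic estimates}

\begin{lemma}\label{det}
If $q(\sigma)^2\lesssim\lambda/(\sigma+\lambda)$ on $[0,1]$, then $\norm{q(\Kx)\f}_n^2\lesssim D(\lambda)$. In particular, the first bound in \eqref{basic} implies $\lambda\norm{\bar w}^2\lesssim D(\lambda)$, and the second implies $\norm{\x\bar w-\f}_n^2\lesssim D(\lambda)$.
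\end{lemma}

\begin{proof}
We have $\scal{\f,\lambda(\Kx+\lambda)^{-1}\f}_n=\min_w\{\norm{\x w-\f}_n^2+\lambda\norm w^2\}\le D(\lambda)$, which gives the first claim. For the others take $q(\sigma)=\sqrt{\lambda\sigma}\,g(\sigma)$ and $q=r$.
\end{proof}

\noindent\textit{\large Probabilistic estimates}

\begin{lemma}\label{conc}
Let $n\ge2$ and $m\ge n/2$. Let $\Gamma$ and $\hat\Gamma$ be the population and empirical second moment operators of $m$ i.i.d.\ vectors in the unit ball of $\X$. There is an absolute constant $C_0$ such that, with $\epsilon_0=C_0\log n/n$ and probability at least $1-n^{-2}$,
\[
\Gamma\preceq2\hat\Gamma+\epsilon_0,\qquad\hat\Gamma\preceq2\Gamma+\epsilon_0 .
\]
\end{lemma}

\begin{proof}
This is standard. By projecting on increasing subspaces we may assume that the dimension is finite. The Bernstein inequality of \cite{HKZ} states that, for i.i.d.\ centered symmetric matrices $Y_i$ with $\norm{Y_i}\le B$, $\norm{\E Y_i^2}\le W$ and $\Tr\E Y_i^2\le Wd$, and for $u>0$,
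\[
\Prob\Big(\lambda_{\max}\Big(\frac1m\sum_iY_i\Big)>\sqrt{\frac{2Wu}m}+\frac{Bu}{3m}\Big)\le\frac{d\,u}{e^u-u-1}.
\]
Call the vectors $\xi_i$. Apply this to $\pm(\Gamma+\epsilon_0)^{-1/2}(\xi_i\otimes\xi_i-\Gamma)(\Gamma+\epsilon_0)^{-1/2}$, with $B=W=d=1/\epsilon_0$ and $u=10\log n$. For large $C_0$ it gives $\pm(\hat\Gamma-\Gamma)\preceq(\Gamma+\epsilon_0)/2$ with the stated probability.
\end{proof}

\noindent\textit{\large Converse estimates}\medskip

The next two lemmas use that the distribution is the same for all sample sizes. The first draws on smaller samples and the second on larger ones.

\begin{lemma}\label{converse}
Under the hypotheses of Theorem \ref{transfer}, $\A(\lambda)\lesssim\lambda^s$ for every $0<s<\min\{1,a/(2\theta)\}$.
\end{lemma}

\begin{proof}
Use $\bar w^{acc}_{t_m}$, computed from $m$ samples, as a competitor in the definition of $\A(\lambda)$, and take expectations. By Lemma \ref{det},
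\[
\A(\lambda)\le\E\risk(\hat w^{acc}_{t_m})+C\lambda\,t_m^2\A(t_m^{-2}).
\]
Choose $\theta'>\theta$ with $2\theta's<a$, and let $\mu_m=m^{-2\theta'}$. For large $m$ the first term is at most $\mu_m^s$, and $\mu_m\le t_m^{-2}$. Fix $P>1$ with $CP^{s-1}\le1/2$. For every small $\lambda$ there is a large $m$ with $P\lambda\le\mu_m\le2P\lambda$. As $\A(\lambda)/\lambda$ is non-increasing, we get
\[
\A(\lambda)\le(2P\lambda)^s+\frac CP\,\A(P\lambda).
\]
So $F(\lambda)=\lambda^{-s}\A(\lambda)$ satisfies $F(\lambda)\le(2P)^s+F(P\lambda)/2$ for all $\lambda$ below some $\lambda_0$. Since $F$ is bounded on $[\lambda_0,\infty)$, iterating shows that it is bounded everywhere.
\end{proof}

\begin{lemma}\label{leverage}
Fix $\Lambda>0$. Let $G_m=\Lambda+\sum_{i\le m}x_i\otimes x_i$ and $\ell_m(x)=\scal{x,G_m^{-1}x}$. For a new input $x$,
\[
h_m:=\E\frac{\ell_m(x)}{1+\ell_m(x)}\le\sum_{l>m}\frac{\E V_l(\Lambda/l)}l .
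\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_m(x)$, $\ell'=\ell_m(x_{m+1})$ and $c=\scal{x,G_m^{-1}x_{m+1}}$. The Sherman--Morrison formula gives $\ell_{m+1}(x)=\ell-c^2/(1+\ell')$ and $\scal{x,G_{m+1}^{-1}x_{m+1}}=c/(1+\ell')$. Hence
\[
h_m-h_{m+1}=\E\frac{c^2}{(1+\ell')(1+\ell)(1+\ell_{m+1}(x))}
\le\E\frac{c^2}{(1+\ell')(1+\ell)}\le\E\frac{c^2}{(1+\ell')^2}.
\]
The last step uses the Cauchy--Schwarz inequality and the symmetry between $x$ and $x_{m+1}$. Since $V_l(\Lambda/l)=\sum_{i\le l}\norm{SG_l^{-1}x_i}^2_{\rho_\X}$, the right side equals $\E V_l(\Lambda/l)/l$ for $l=m+1$.

It remains to check that $h_m\to0$. Again with $l=m+1$, exchangeability gives
\[
h_m=\E\scal{x_l,G_l^{-1}x_l}\le\frac{\Nd(\Lambda/l)}l=\Tr\big(\Sigma(l\Sigma+\Lambda)^{-1}\big).
\]
This tends to zero by dominated convergence, because $\Sigma$ is trace class.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}

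Since $T\lesssim t^2\log n$, the variance of $\hat w_T^{GD}$ is $\lesssim\log^2n\,V_n(t^{-2})$, which is controlled by \eqref{lower}. We turn to $\risk(\bar w_T^{GD})$.

Put $\epsilon=\log n/n$ and $\Delta=\A(\epsilon)+D(\epsilon)$, so that $\E\Delta=2\A(\epsilon)$. Apply Lemma \ref{conc} to the inputs. We always have $\risk(\bar w_T^{GD})\lesssim T\lesssim n$, so the exceptional event contributes $O(1/n)$. From now on we work outside it.

Consider any filter with $|g|\lesssim1/(\sigma+\epsilon)$, and let $u=\bar w-w_\epsilon$. Lemma \ref{det} gives $\epsilon\norm u^2\lesssim\Delta$. Hence $\norm{Su}^2_{\rho_\X}\lesssim\norm{\x u}_n^2+\Delta$ and $\norm{\x u}_n^2\lesssim\norm{Su}^2_{\rho_\X}+\Delta$. Both the population and the empirical error of $w_\epsilon$ are at most $\Delta$, so
\begin{equation}\label{inout}
\risk(\bar w)+\Delta\asymp\norm{r(\Kx)\f}_n^2+\Delta .
\end{equation}
This applies to gradient descent, because $T\lesssim1/\epsilon$.

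If $T=\lceil1/\epsilon\rceil$, then Lemma \ref{det} and \eqref{inout} give $\risk(\bar w_T^{GD})\lesssim\Delta$. Otherwise $t^2\le T\lesssim1/\epsilon$, so \eqref{inout} also applies to the accelerated filter. For $\sigma\le1/(4t^2)$ we have $r_t^{acc}(\sigma)\ge1/2$ by Proposition \ref{filters}(i). For larger $\sigma$ we have $r_T^{GD}(\sigma)\le e^{-\alpha T\sigma}\le1/n$. Therefore $0\le r_T^{GD}\le2|r_t^{acc}|+1/n$ on $[0,1]$. Using \eqref{inout} for both filters,
\[
\risk(\bar w_T^{GD})\lesssim\risk(\bar w_t^{acc})+\Delta+n^{-2}.
\]
Taking expectations proves the first claim. In the attainable case $\A(\epsilon)\le\epsilon\norm{w^*}^2$, and the second claim follows from \eqref{parametric}. (If $\Sigma=0$, all risks vanish.) \qed

\subsection{Proof of Theorem \ref{transfer}}

By Theorem \ref{finite} and Lemma \ref{converse}, gradient descent has rate $\min\{a,a/(2\theta)\}$ in mean. Clipping does not increase the risk, so both parts follow when $\theta\le1/2$.

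Let $\theta>1/2$. It remains to prove the rate $2a-1$ and part (ii). For both we take $T_n=t_n^2$ and $\lambda=t_n^{-2}$, and we omit the iteration indices. By \eqref{lower} and Lemma \ref{converse},
\begin{equation}\label{three}
\E\risk(\bar w^{acc})+\E V_n(\lambda)+\E D(\lambda)\le n^{-a+o(1)} .
\end{equation}

\medskip\noindent\textit{\large The square root law}\medskip

Let $q(\sigma)=(\sigma+\lambda)(g^{GD}-g^{acc})(\sigma)$. For $\sigma\le\lambda$ it is bounded, and for $\sigma\ge\lambda$ we have $|q|\le2|r^{GD}-r^{acc}|$. So $q^2\lesssim\lambda/(\sigma+\lambda)$ by \eqref{basic}. Moreover
\[
S(\bar w^{GD}-\bar w^{acc})=S(\Tx+\lambda)^{-1}\x^*\,q(\Kx)\f,\qquad
\norm{S(\Tx+\lambda)^{-1}\x^*}_{HS}^2=nV_n(\lambda).
\]
Lemma \ref{det} and \eqref{bv} now yield
\[
\E[\risk(\hat w^{GD})\,|\,x_1,\dots,x_n]\lesssim\risk(\bar w^{acc})+V_n(\lambda)+n\,V_n(\lambda)\,D(\lambda).
\]
Fix $\delta>0$. By Markov's inequality, with probability tending to one each of the three random variables in \eqref{three} is at most $n^{-a+\delta}$. The right side is then $\lesssim n^{1-2a+2\delta}$, as $a\le1$. A further application of Markov's inequality, given the inputs, shows that $\hat w^{GD}$ has rate $2a-1$ in probability.

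\medskip\noindent\textit{\large Clipping}\medskip

Apply Lemma \ref{leverage} with $\Lambda=n\lambda=n^{1-2\theta+o(1)}$ and $m=\lfloor n/2\rfloor$. Fix $\delta\in(0,a/3)$. Since $\theta>1/2$, for large $n$ and all $l>m$ we have $t_l^{-2}\le l^{\delta}\Lambda/l$. Then, by \eqref{lower},
\[
\E V_l(\Lambda/l)\le l^{2\delta}\,\E V_l(t_l^{-2})\le l^{-a+3\delta}.
\]
As $\delta$ is arbitrary, $h_m\le n^{-a+o(1)}$. The set $\Omega=\{x:\ell_m(x)\le1\}$ satisfies $\E\rho_\X(\Omega^c)\le2h_m$.

Given $x_1,\dots,x_m$, apply Lemma \ref{conc} to the vectors $G_m^{-1/2}x_i\mathbf 1_\Omega(x_i)$, $i>m$, which lie in the unit ball. With probability at least $1-n^{-2}$, for all $u\in\X$,
\[
\int_\Omega\scal{u,x}^2d\rho_\X(x)\lesssim\norm{\x u}_n^2+\frac{\log n}n\scal{u,G_mu}
\lesssim\log n\,\big(\norm{\x u}_n^2+\lambda\norm u^2\big).
\]
For $u=\bar w^{GD}-w_\lambda$ the right side is $\lesssim D(\lambda)\log n$, by Lemma \ref{det}. Pointwise we have
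\[
|\Pi(S\hat w^{GD})-f_\rho|\le|S(\hat w^{GD}-\bar w^{GD})|+\min\{2M,\ |Su|+|Sw_\lambda-f_\rho|\}.
\]
Bound the minimum by $2M$ on $\Omega^c$ and on the exceptional event. We obtain
\[
\E\norm{\Pi(S\hat w^{GD})-f_\rho}_{\rho_\X}^2\lesssim\E V_n(\lambda)+h_m+\A(\lambda)\log n+n^{-2}\le n^{-a+o(1)}.
\]
This proves part (ii). \qed

\section{Appendix: proof of Theorem \ref{separation}}

We use the distribution and the notation of Section \ref{example}.

\subsection{Choice of the stopping rule}

Let $\phi_t$ and $r_t$ belong to the accelerated method, and put $\Psi_k(t)=\sum_{j\ge k}c_{kj}\phi_t(\sigma_j)$.

\begin{lemma}\label{tuning}
If $Q$ is large enough, there is a stopping rule $t_n\asymp n^\theta$ such that, with $\lambda=t_n^{-2}$,
\[
\sum_{k\text{ even}}p_k\,\Psi_k(t_n)^2\lesssim\lambda^s .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_{j\ge1}(-1)^{j-1}\phi_t(\sigma_j)$ and $t^{(J)}=\lceil u_*/\sqrt{\sigma_J}\rceil$. For large $J$ and $t=t^{(J)}$, Proposition \ref{filters} gives $\phi_t(\sigma_J)\ge1+2\eta$ and
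\[
\sum_{j<J}|r_t(\sigma_j)|+\sum_{j>J}\phi_t(\sigma_j)\le CQ^{-1/2},
\]
with $C$ depending only on the method. Fix $Q\ge4$ so that $CQ^{-1/2}\le\eta$. For large $J$ it follows that $\Phi_{t^{(J)}}\ge1+\eta=1/\tau$ if $J$ is odd, and $\Phi_{t^{(J)}}\le-\eta$ if $J$ is even. By Proposition \ref{filters}(iii), for $t\ge2$,
\[
|\Phi_{t+1}-\Phi_t|\lesssim\sum_j\min\{\sqrt{\sigma_j},1/t\}\lesssim\frac{\log t}t .
\]
So for every large $J$ the interval $[t^{(J)},t^{(J+1)}]$ contains an integer $t$ with $|1-\tau\Phi_t|\lesssim\log t/t$. Since $t^{(J+1)}/t^{(J)}\to\sqrt Q$, we can choose $t_n\asymp n^\theta$ among these integers.

For even $k$ we have the identity
\[
\Psi_k(t)=(1-\tau\Phi_t)-r_t(\sigma_k)+\tau\sum_{j\le k}(-1)^jr_t(\sigma_j).
\]
At $t=t_n$ it gives $|\Psi_k|\lesssim\log t_n/t_n+\sqrt{\lambda/\sigma_k}$, by \eqref{basic}. If $\sigma_k\le\lambda$, we also have $|\Psi_k|\le\sum_{j\ge k}2\sigma_j/\lambda\lesssim1$. Since $p_k\asymp\sigma_k^s$ and $0<s<1$,
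\[
\sum_kp_k\Psi_k^2\lesssim\lambda\log^2t_n+\sum_k\sigma_k^s\min\{1,\lambda/\sigma_k\}\lesssim\lambda^s .\qedhere
\]
\end{proof}

\subsection{Regularity: proof of (iii)}

For small $\lambda$, let $J$ be the largest index with $\sigma_J\ge\lambda$. Define $w$ by $\scal{w,x_{kj}}=1$ for $k\le j\le J$ and $\scal{w,z_k}=1$ for $k\le J$, the latter being achieved through the coordinate $e_{k0}$. All other coordinates are zero. The sum $\sum_{j=k}^Jc_{kj}$ equals $1$ or $1-\tau$, so $|\scal{w,e_{k0}}|\le4B_k$. Also $B_k^2\le p_k/\sigma_k$. Hence $\norm w^2\lesssim Jp_J/\sigma_J$. The risk of $w$ is the mass of the remaining atoms, which is $\lesssim Jp_J$. Therefore
\begin{equation}\label{approx}
\A(\lambda)\lesssim\lambda^s\log(2/\lambda),\qquad\lambda\le1 .
\end{equation}
In particular $f_\rho$ lies in the closure of the range of $S$, so Assumption \ref{ass} holds. Moreover
\[
\norm{\mathbf 1_{[0,\lambda]}(L)f_\rho}_{\rho_\X}^2\le2\scal{f_\rho,\lambda(L+\lambda)^{-1}f_\rho}_{\rho_\X}=2\A(\lambda).
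\]
Summing over dyadic $\lambda$ shows that $f_\rho$ is in the range of $L^r$ when $2r<s$.

Next let $P_J$ project onto the span of the $e_{k0}$ and $e_{kj}$ with $k,j\le J$. For every $J$,
\[
\Nd(\lambda)\le\operatorname{rank}P_J+\frac1\lambda\E\norm{x-P_Jx}^2\lesssim J^2+\frac{JQ^{-sJ}+Q^{-(1-s)J}}\lambda .
\]
Taking $J$ to be a large multiple of $\log(2/\lambda)$ completes the proof. \qed

\subsection{Upper bound for accelerated methods: proof of (i)}

Let $t_n$ be as in Lemma \ref{tuning}, $\lambda=t_n^{-2}$ and $\hat w=\hat w^{acc}_{t_n}$. Then $\lambda^s\asymp n^{-a}$. We may assume that $n$ is large. Let $\hat\Psi_k$ be given by the last formula in \eqref{pred}, whether or not $z_k$ is sampled.

\begin{lemma}\label{fluct}
$\E(\hat\Psi_k-\Psi_k(t_n))^2\lesssim1/(n\lambda^s)$, uniformly in $k$.
\end{lemma}

\begin{proof}
Fix $j\ge k$ and drop the indices. Both $\sigma$ and $\hat\sigma$ are at most $1/4$. We claim that
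\[
|\phi(\hat\sigma)-\phi(\sigma)|\lesssim\min\{1,\sigma/\lambda\}\,|\hat\sigma/\sigma-1| .
\]
The factor $\sigma/\lambda$ comes from $|\phi'|\le2/\lambda$. The factor $1$ comes from Proposition \ref{filters}(iii) if $\hat\sigma\ge\sigma/2$, and from $0\le\phi\le2$ otherwise. As $N$ is binomial, $\E(\hat\sigma/\sigma-1)^2\le1/(np)$.

For the noise, use $\phi(\hat\sigma)\le2\min\{1,\hat\sigma/\lambda\}$, $\E N=np$ and $\E[\mathbf 1_{N\ge1}/N]\le2/(np)$. This gives
\[
\E\,\phi(\hat\sigma)^2(\bar y-1)^2=\E\,\phi(\hat\sigma)^2\frac{\mathbf 1_{N\ge1}}N\lesssim\frac{\min\{1,\sigma/\lambda\}^2}{np}.
\]
By Minkowski's inequality, the $L^2$ norm of $\hat\Psi_k-\Psi_k(t_n)$ is at most a constant times
\[
\sum_j\frac{\min\{1,\sigma_j/\lambda\}}{\sqrt{n\sigma_j^s}}\lesssim\frac1{\sqrt{n\lambda^s}} .\qedhere
\]
\end{proof}

Let $W=\norm{\x\hat w-\f}_n^2+\lambda\norm{\hat w}^2$. Lemma \ref{det} bounds its noiseless part. The noise contributes $\frac1n\E\Tr(\Tx(\Tx+\lambda)g(\Tx)^2)\lesssim\Nd(\lambda)/n$ to its mean. By \eqref{approx} and part (iii),
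\[
\E W\lesssim\A(\lambda)+\Nd(\lambda)/n\lesssim n^{-a}\log n .
\]

Call an atom \emph{rare} if its mass is below $C_1\log n/n$. For $C_1$ large, Chernoff's bound shows that with probability at least $1-n^{-2\theta-1}$, every atom that is not rare is sampled at least half the expected number of times. We always have $\risk(\hat w)\lesssim t_n^2$, so the exceptional event contributes $O(1/n)$. Outside it, we split the risk into three parts.

\emph{Sampled atoms.} The mass of each is at most a constant times $\log n$ times its empirical mass. They contribute $\lesssim W\log n$.

\emph{Unsampled atoms $x_{kj}$.} They are rare, so their total mass is $\lesssim\log^2n/n$. Also $\sigma_j\le\lambda$ for them, because $\sigma_j^s\asymp p_j=o(\lambda^s)$. They contribute at most
\[
2\sum\big(\sigma_j\scal{\hat w,e_{kj}}^2+p_j\big)\lesssim W+\frac{\log^2n}n .
\]

\emph{Unsampled atoms $z_k$.} They are rare as well. By \eqref{pred} they contribute at most
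\[
\sum_{k:\,z_k\text{ rare}}\big(2\pi_k+4p_k\Psi_k(t_n)^2+4p_k(\hat\Psi_k-\Psi_k(t_n))^2\big).
\]
The index set is deterministic, and $p_k\asymp\pi_k^b$. By Lemmas \ref{tuning} and \ref{fluct}, the mean of this sum is
\[
\lesssim\frac{\log n}n+n^{-a}+\Big(\frac{\log n}n\Big)^bn^{a-1}\lesssim n^{-a}\log n,
\]
where we used $b\ge2a-1$. Adding the three parts gives $\E\risk(\hat w)\lesssim n^{-a}\log^2n$. \qed

\subsection{Lower bound for monotone filters: proof of (ii)}

Fix a large number $H$ and a large integer $m$. The constants $C$ below depend on neither. Let $J$ be the largest index with $np_J\ge H$, and let $\mathcal K$ consist of the first $m$ even $k$ with $\pi_k\le1/n$. For $k\in\mathcal K$ we have $p_k\asymp n^{-b}$, with constants depending on $m$. Since $b<1$, all these $k$ are below $J$ when $n$ is large.

Let $E_k$ be the event that neither $z_k$ nor any $x_{kj}$ with $j>J$ is sampled. Call $k\in\mathcal K$ \emph{good} if $E_k$ holds and
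\begin{equation}\label{good}
\frac{np_j}2\le N_{kj}\le2np_j\quad(k\le j\le J),\qquad\sum_{j=k}^J|\bar y_{kj}-1|\le\frac{1-\tau}2 .
\end{equation}

\emph{A good index exists.} The atoms excluded by $E_k$ have mass $q_k\le CH/n$. So for large $n$,
\[
\bar m:=\sum_{k\in\mathcal K}\Prob(E_k)\ge me^{-2CH}.
\]
For $k\ne l$ we have $\Prob(E_k\cap E_l)=(1-q_k-q_l)^n\le\Prob(E_k)\Prob(E_l)$. By Chebyshev's inequality, at least $\bar m/2$ of the events $E_k$ hold, except with probability $4/\bar m$.

Given $E_k$, the count $N_{kj}$ with $j\le J$ is binomial with parameters $n$ and $p_j/(1-q_k)$. So the first condition in \eqref{good} fails with conditional probability at most $C\sum_{j\le J}1/(np_j)\le C/H$. When it holds, the sum in \eqref{good} has mean at most $\sum_jN_{kj}^{-1/2}\le CH^{-1/2}$ given the inputs. Hence \eqref{good} fails with conditional probability at most $CH^{-1/2}$. By Markov's inequality, the number of $k$ for which $E_k$ holds and \eqref{good} fails is below $\bar m/2$, except with probability $2CH^{-1/2}$.

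Choose first $H$ and then $m$ so that $2CH^{-1/2}+4/\bar m\le\delta$. Then for all large $n$ a good index exists with probability at least $1-\delta$.

\emph{A good index forces a large risk.} Let $k$ be good, let $g$ be any monotone filter, and put $\hat w=g(\Tx)\x^*\y$ and $\phi_j=\phi(\hat\sigma_{kj})$. Since $Q\ge4$, the numbers $\hat\sigma_{kj}$ are non-increasing in $j$, and they vanish for $j>J$. The same holds for the $\phi_j$. The alternating sum $\phi_{k+1}-\phi_{k+2}+\cdots$ is therefore at most $\phi_k$, and \eqref{good} gives
\[
\hat\Psi_k\ge\phi_k-\tau\phi_k-\phi_k\sum_{j=k}^J|\bar y_{kj}-1|\ge\frac{1-\tau}2\,\phi_k .
\]
If $\phi_k\le1/2$, then \eqref{pred} gives $\scal{\hat w,x_{kk}}\le3/4$, so $\risk(\hat w)\ge p_k/16$. If $\phi_k>1/2$, then $\scal{\hat w,z_k}\ge(1-\tau)B_k/4$, which exceeds $2$ for large $n$. In that case
\[
\risk(\hat w)\ge\pi_k\Big(\frac{(1-\tau)B_k}8\Big)^2=\frac{(1-\tau)^2}{64}\,p_k .
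\]
In both cases $\risk(\hat w)\ge c\,n^{-b}$, with $c$ independent of $n$ and $g$. \qed

\end{document}
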